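# A Large-Update Primal-Dual Method for Semidefinite Optimization with Polylogarithmically Many Factorizations and $\tilde O(m^{4/7})$ Back-Solves per Update

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider semidefinite optimization (SDO) with $m$ independent constraints on matrices of order $n$, given a strictly feasible primal-dual pair. The large update method of Peng, Roos and Terlaky needs $O(n^{2/3})$ Newton steps after each update of the barrier parameter, and every step factorizes a new Schur complement. We present a deterministic method in which an update by any fixed factor costs $O(\log^6 n)$ factorizations and $\tilde O\left(m^{3/7}\min\{m,n\}^{1/7}\right)$ back-solves. From the usual well-centered start, $O(\log\frac n\varepsilon)$ updates give a duality gap of at most $\varepsilon$. These bounds hold in exact arithmetic and count all accesses to the constraint matrices. The remaining work is polynomial, and no improvement of the arithmetic running time is claimed.

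**Keywords:** Semidefinite Optimization, Interior Point Method, Large Update Method, Schur Complement, Polynomial Complexity.

**AMS Subject Classification:** 90C22, 90C51

## 1 Introduction

In an interior point method (IPM) for semidefinite optimization, the most expensive operation is usually to form and factorize the Schur complement of the Newton system. The aim of this paper is to show that a large update method needs very few such factorizations, and only a moderate number of further right hand sides. We consider the problem

$$\text{(SDO)}\qquad \min\{\langle C,X\rangle : \langle A_i,X\rangle=b_i\ (1\le i\le m),\ X\succeq0\}$$

and its dual

$$\text{(SDD)}\qquad \max\Big\{b^Ty : \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

The matrices are symmetric of order $n\ge2$, the $A_i$ are linearly independent, and a strictly feasible pair is given. We write

$$\mathcal L=\operatorname{span}\{A_1,\dots,A_m\},\qquad \mathcal F=\{S\succeq0 : S-C\in\mathcal L\}.$$

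The vector $y$ is carried along with $S$ and will be suppressed.

A path-following IPM multiplies a barrier parameter $\mu$ by $1-\theta$ and then returns to a neighborhood of the central path. It is a *large update* method if $\theta$ does not depend on $n$. Peng, Roos and Terlaky [14] obtained an $O(n^{2/3}\log\frac n\varepsilon)$ iteration bound for such a method, and later [15] the bound $O(\sqrt n\log n\log\frac n\varepsilon)$. The wide neighborhood methods of Ai and Zhang [1] and of Li and Terlaky [13] need $O(\sqrt n\log\frac n\varepsilon)$ iterations. Song and Zhang [16] extended the barrier of Lee and Sidford [12] to SDO, which replaces $\sqrt n$ by $\tilde O(\sqrt m)$ in a short-step method. In all these methods the Schur complement changes at every iteration. The algorithms in [9, 17] make this cheaper by maintaining approximations.

Another approach is to use one factorization for several right hand sides. This is common in practice [6], and a quasi-Newton variant is analyzed in [7]. For linear optimization, Jiang, Kyng and Zöcklein [10] recently showed that one explicit matrix inverse per large update suffices. Their recentering procedure is a coordinate method. We know of no published counterpart for SDO.

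We count two operations.

- A *factorization* consists of forming a Schur complement $M_{ij}=\mathbf{Tr}(A_iXA_jS^{-1})$ of the type used in [8], together with a bounded number of products and spectral decompositions of $m\times m$ matrices, and of sums $\sum_{i,j}K_{ij}A_iZA_j$. It costs $O(mn^3+m^2n^2)$, like one iteration of [14].
- A *back-solve* takes a symmetric matrix $F$, solves $Mz=(\langle A_i,F\rangle)_i$ for an already factorized $M$, and returns $\sum_i z_iA_i$. It costs $O(mn^2)$.

Our method accesses the $A_i$ in no other way. We work in exact real arithmetic, with spectral decomposition as a primitive. Put

$$N=m^{3/7}\min\{m,n\}^{1/7}.$$

For fixed $\theta$ and a starting point as in [14], Theorem 3.6 gives the bounds

$$O\left(\log^6n\,\log\frac n\varepsilon\right)\ \text{factorizations}\qquad\text{and}\qquad \tilde O\left(N\log\frac n\varepsilon\right)\ \text{back-solves}.$$

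So the power of $n$ disappears from the number of factorizations, for every $m$. We always have $N\le n$. Moreover $N\le n^{2/3}$ if $m\le n^{11/9}$, and $N\le\sqrt n$ if $m\le n^{7/8}$. The method does solve more linear systems than the one in [16]. It also minimizes auxiliary convex functions of $\tilde O(N)$ variables, for which we only prove a polynomial bound.

The method rests on a weighted proximity measure. Let $p=\lceil2\log_2n\rceil+1$. For $S\succ0$ and an $m\times m$ matrix $K\succ0$, put $\bar A_i=S^{-1/2}A_iS^{-1/2}$ and

$$\mathcal T(Z)=\sum_{i,j}K_{ij}\bar A_iZ\bar A_j,\qquad \Sigma=\mathcal T(E),\qquad M(Z)_{ij}=\mathbf{Tr}(\bar A_iZ\bar A_j),$$

where $E$ is the identity matrix. Define

$$\Phi(K,S)=\log\det K-\frac1p\mathbf{Tr}\,\Sigma^p+\frac mn\log\det S,\qquad \phi(S)=\max_{K\succ0}\Phi(K,S).$$

The function $\Phi(\cdot,S)$ is strictly concave with compact superlevel sets. Its maximizer satisfies $K^{-1}=M(\Sigma^{p-1})$. For this $K$ we define the weight matrices

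$$\bar W(S)=\Sigma^p+\mathcal T(\Sigma^{p-1})+\frac mnE,\qquad W(S)=S^{-1/2}\bar W(S)S^{-1/2}.$$

The first two terms of $\bar W$ both have trace $\langle K,M(\Sigma^{p-1})\rangle=m$. Hence

$$\Sigma\preceq2E,\qquad \mathbf{Tr}\,\bar W=3m,\qquad \bar W\succeq\frac mnE. \tag{1}$$

Our proximity measure $\delta(X,S,\mu)$ is the smallest $\delta$ for which

$$\langle X,S\rangle\le\delta m\mu\qquad\text{and}\qquad \mu W(S)\preceq\delta X. \tag{2}$$

Suppose we replace $S,C,A_i$ by $G^TSG,\ G^TCG,\ G^TA_iG$, and $X$ by $G^{-1}XG^{-T}$. Then the $\bar A_i$ undergo an orthogonal similarity, $\phi$ changes by a constant, and $\delta$ does not change. So we may always scale a given $S$ to $E$. Note also that $\bar W(tS)=\bar W(S)$ for $t>0$.

Several ingredients are borrowed. The matrix $\bar W$ is a version of the Lewis weights of [12, 16], and Lemma 2.3 parallels their computation in [4]. The quadratic compensation in Lemma 2.4 is familiar from online learning [5, 18]. The halving scheme of Section 3.3 resembles recursive regularization [2]. Bounding the number of learned directions by a Frobenius norm is an idea of [11], where it yields the exponent $2/3$ for matrix games. The step that takes our exponent from $2/3$ to $4/7$ is Proposition 2.5(b). It removes primal infeasibility by a quadratic correction, whose error is kept small by one extra orthogonality condition per step.

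Section 2 contains the technical results. In Section 3 we describe the method and derive its complexity. Section 4 lists some open questions.

We write $\langle G,H\rangle=\mathbf{Tr}(G^TH)$. The Frobenius norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and the Schatten $2p$-norm is $|||\cdot|||$. The identity of order $m$ is $I$. The notation $\tilde O$ hides a fixed power of $\log n$.

## 2 Technical Results

We use three classical inequalities [3, Chapter IX]. Rectangular matrices are covered by padding with zeros.

**Lemma 2.1** *Let $G,H$ be symmetric, and positive semidefinite in (3) and (4). Let $R$ be any matrix of matching size. Then*

$$|||G^{1/2}RH^{1/2}|||^2\le|||GR|||\cdot|||RH|||\qquad\text{(Bhatia–Davis)}, \tag{3}$$

$$\mathbf{Tr}\,(GHG)^p\le\mathbf{Tr}(G^{2p}H^p)\qquad\text{(Lieb–Thirring)}, \tag{4}$$

$$\mathbf{Tr}\,e^{G+H}\le\mathbf{Tr}(e^Ge^H)\qquad\text{(Golden–Thompson)}. \tag{5}$$

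We first estimate the change of $\phi$ over a step of any length.

**Lemma 2.2** *Let $S,S'\succ0$ and $Y=S^{-1/2}S'S^{-1/2}$. Then*

$$\frac1{2p}\langle\bar W(S),E-Y^{-2p}\rangle\le\phi(S')-\phi(S)\le\langle\bar W(S),\log Y\rangle. \tag{6}$$

*In particular, $\phi$ is nondecreasing and concave, and $W(S)$ is a supergradient at $S$.*

**Proof:** After scaling and a change of basis in $\mathcal L$, we have $S=E$ and the maximizer is $K=I$. Let $R=[A_1,\dots,A_m]$. Then $RR^T=\Sigma$, and $(R^TR)^p$ has the blocks $A_i\Sigma^{p-1}A_j$. For symmetric $Z$ and $D$ it follows that

$$\langle(R^TR)^p,I\otimes Z\rangle=\langle\mathcal T(\Sigma^{p-1}),Z\rangle,\qquad \langle(R^TR)^p,D\otimes E\rangle=\langle M(\Sigma^{p-1}),D\rangle. \tag{7}$$

For $K'\succ0$ put

$$h(t)=\frac1p\,|||Y^{-t/2}R\,(K'\otimes Y^{-1})^{t/2}|||^{2p}.$$

Then $\Phi(K',Y)=\log\det K'-h(1)+\frac mn\log\det Y$ and $\phi(E)=-h(0)$.

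For $G,H\succ0$, apply (3) to the triple $G^{t-s}$, $G^sRH^t$, $H^{s-t}$. This shows that $|||G^tRH^t|||$ is log-convex in $t$. Thus $h$ is convex. By (7) and $M(\Sigma^{p-1})=I$,

$$h(1)-h(0)\ge h'(0)=\log\det K'-\langle\Sigma^p+\mathcal T(\Sigma^{p-1}),\log Y\rangle.$$

This proves the upper bound. For the lower bound take $K'=I$. By (3), the arithmetic-geometric mean inequality, (4) and (7),

$$2p\,h(1)\le|||Y^{-1}R|||^{2p}+|||R(I\otimes Y^{-1})|||^{2p}\le\langle\Sigma^p+\mathcal T(\Sigma^{p-1}),Y^{-2p}\rangle.$$

Now use $2p\,h(0)=2m$ and $\log y\ge(1-y^{-2p})/(2p)$. Monotonicity follows from the lower bound. The remaining claims follow from the upper bound and $\log Y\preceq Y-E$. □

**Lemma 2.3** *Let $S\succ0$ and $0<\zeta\le\frac1{2n}$. With $O(\log n\log\frac n\zeta)$ factorizations one can compute $\hat W$ and $U$ such that*

$$\bar W\preceq\hat W\preceq\bar W+\zeta E\preceq2\bar W,\qquad \Sigma^{p-1}\preceq U\preceq\Sigma^{p-1}+\zeta E.$$

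**Proof:** Take $S=E$ and write $\Phi(K)=\Phi(K,E)$. Given a trial matrix, change the basis of $\mathcal L$ so that it equals $I$. Let $\Sigma$ belong to this trial matrix and put $\Omega=M(\Sigma^{p-1})$. If $H\in\mathcal L$ and $\Sigma H=0$, then all $A_iH$ vanish, so $H=0$. Hence $\Omega\succ0$.

Since $\mathbf{Tr}\,\Sigma^p$ is convex in $K$,

$$\Phi(K')-\Phi(I)\le\log\det K'-\langle\Omega,K'-I\rangle\le d:=\mathbf{Tr}(\Omega-I-\log\Omega). \tag{8}$$

The identities (7) do not use optimality. Together with (4) they give

$$\Phi(K')-\Phi(I)\ge\log\det K'-\frac1p\langle\Omega,K'^p-I\rangle.$$

For $K'=\Omega^{-1/p}$ the right hand side equals $d/p$. So this update multiplies the optimality gap by at most $1-1/p$.

We start from $K_0=M(E)^{-1}/m$, for which $\mathbf{Tr}\,\Sigma=1$. The maximizer $K$ satisfies $\langle K,M(E)\rangle\le2n$ by (1), so $K\preceq2nmK_0$. The initial gap is therefore at most $m\log(2nm)+1$.

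In a basis where the maximizer is $I$, the first inequality in (8) shows that the gap of $K'$ is at least $\mathbf{Tr}(K'-I-\log K')$. So $O(p\log\frac n{\zeta'})$ updates give $(1-\zeta')K\preceq K'\preceq(1+\zeta')K$. The error in $\Sigma$ is then at most $2\zeta'$ in the spectral norm. Since $4^p=n^{O(1)}$ and $\|\mathcal T(Z)\|_2\le2\|Z\|_2$, the errors in $\Sigma^{p-1}$ and $\bar W$ are at most $n^{O(1)}\zeta'$. Choose $\zeta'$ so that they are at most $\zeta/2$, and add $\frac\zeta2E$ to both approximations. □

The next lemma says that adding a square to a step cancels its second order effect.

**Lemma 2.4** *Let $h(S)=\langle B,(D+S)^{-1}\rangle+c\,\mathbf{Tr}\,e^{-\beta S}$ with $B\succeq0$ and $c,\beta>0$. Suppose that $D+S\succeq\frac2\beta E$, and that $\Delta$ is symmetric with $\beta\|\Delta\|_2\le\frac12$. Then $D+S+\Delta+\beta\Delta^2\succ0$ and*

$$h(S+\Delta+\beta\Delta^2)\le h(S)+\langle\nabla h(S),\Delta\rangle.$$

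**Proof:** For the exponential term use (5) and $e^{-x-x^2}\le1-x$ for $|x|\le\frac12$. For the other term put $P=D+S$ and $\bar\Delta=P^{-1/2}\Delta P^{-1/2}$. Then $\|\bar\Delta\|_2\le\frac14$ and $\beta\Delta^2\succeq2\Delta P^{-1}\Delta$. Hence

$$P+\Delta+\beta\Delta^2\succeq P^{1/2}(E+\bar\Delta+2\bar\Delta^2)P^{1/2}\succeq P^{1/2}(E-\bar\Delta)^{-1}P^{1/2}.$$

The inverse of the last matrix is $P^{-1}-P^{-1}\Delta P^{-1}$. □

For the rest of this section let $S=E$ and $\bar W=\bar W(E)$, and let $U$ come from Lemma 2.3. We give $\mathcal L$ the inner product $(G,H)_U=\mathbf{Tr}(GUH)$, with norm $\|\cdot\|_U$. For symmetric $F$ define $\mathcal PF\in\mathcal L$ by

$$(\mathcal PF,H)_U=\langle F,H\rangle\qquad\text{for all }H\in\mathcal L.$$

Once $M(U)$ is factorized, each application of $\mathcal P$ is one back-solve.

Let $G_1,G_2,\dots$ be orthonormal in $\mathcal L$, with coordinate vectors $z_k$. Then $\sum_kz_kz_k^T\preceq M(U)^{-1}\preceq K$, so $\sum_kG_kZG_k\preceq\mathcal T(Z)$ for all $Z\succeq0$. Using (1) and $x^{p-1}\le2x^p+2^{1-p}$ for $x\ge0$, we obtain

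$$\sum_kG_k^2\preceq2E,\qquad \sum_kG_kUG_k\preceq\bar W,\qquad U\preceq2\bar W. \tag{9}$$

We call a symmetric matrix $R$ a *representative of $V\in\mathcal L$ of size $c$* if

$$\mathcal PR=V,\qquad R\succeq-c\bar W,\qquad \mathbf{Tr}\,R\le cm.$$

Representatives and their sizes can be added, and multiplied by nonnegative numbers. A representative of small size will let us remove a primal residual without leaving the cone.

For an orthonormal sequence $G_1,\dots,G_T$ we put

$$H_k=\sum_{i<k}G_i,\qquad \Xi_k=H_kUH_k-\sum_{i<k}G_iUG_i,\qquad V_k=\mathcal P\,\Xi_k,\qquad J_k=\mathcal P(V_kH_kU+UH_kV_k). \tag{10}$$

These matrices depend only on $G_1,\dots,G_{k-1}$. The following is the main result of this section.

**Proposition 2.5** *Let $\rho=\min\{1,\sqrt{n/m}\}$. Each of the following can be computed with $O(\log n)$ back-solves.*

*(a) A representative of any given $V\in\mathcal L$, of size $O(\rho\|V\|_U)$.*

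*(b) A representative of $G_1+\dots+G_T$, of size $O(1+\rho^{1/2}T^{1/4}\log^{1/2}n)$, provided that the $G_k$ are orthonormal and $(G_k,J_k)_U=0$ for all $k$.*

**Proof:** (a) The matrix $R=\frac12(UV+VU)$ satisfies $\mathcal PR=V$. By (1) and (9),

$$\|\bar W^{-1/2}R\bar W^{-1/2}\|_2\le\|\bar W^{-1/2}U^{1/2}\|_2\,\|U^{1/2}V\|\,\|\bar W^{-1/2}\|_2\le\sqrt{2n/m}\,\|V\|_U.$$

So $R$ has size $O(\sqrt{n/m}\,\|V\|_U)$. This settles the case $m\ge n$.

Let $m<n$ and $V\ne0$. With $\lambda=\sqrt2\|V\|_U$ take

$$R=\frac12(UV+VU)+\frac1{2\lambda}VUV=\frac1{2\lambda}(\lambda E+V)U(\lambda E+V)-\frac\lambda2U.$$

Then $R\succeq-\lambda\bar W$ and $\mathbf{Tr}\,R\le(\sqrt{6m}+1)\|V\|_U$. So $R$ represents $V-V'$ with size $O(\|V\|_U)$, where $V'=-\mathcal P(VUV)/(2\lambda)$. By (9), unit vectors of $\mathcal L$ have spectral norm at most $\sqrt2$. Hence $\|\mathcal P(VUV)\|_U\le\sqrt2\|V\|_U^2$, and $\|V'\|_U\le\frac12\|V\|_U$. Repeat the construction on $V'$. After $\lceil\log_2n\rceil$ rounds, apply the first construction to what remains.

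(b) We first bound $V=V_{T+1}$. Since $V_{k+1}-V_k=\mathcal P(H_kUG_k+G_kUH_k)$,

$$(V_k,V_{k+1}-V_k)_U=2\,\mathbf{Tr}(V_kH_kUG_k)=(J_k,G_k)_U=0.$$

Therefore $\|V\|_U^2=\sum_k\|\mathcal P(H_kUG_k+G_kUH_k)\|_U^2$.

Let $B_1,\dots,B_m$ be an orthonormal basis of $\mathcal L$. The matrices $U^{1/2}G_k$ are orthonormal in the Frobenius inner product. For a fixed $H\in\mathcal L$, Bessel's inequality and (9) give

$$\sum_k\|\mathcal P(HUG_k+G_kUH)\|_U^2=4\sum_{l,k}\langle U^{1/2}HB_l,U^{1/2}G_k\rangle^2\le4\sum_l\|U^{1/2}HB_l\|^2\le8\|H\|_U^2. \tag{11}$$

To pass from a fixed $H$ to $H_k$ we use the dyadic argument of Rademacher and Menshov. Let $q=1+\lfloor\log_2T\rfloor$. Each $H_k$ is a sum of at most $q$ block sums $\sum_{i\in\mathcal I}G_i$, over distinct dyadic intervals $\mathcal I\subseteq\{1,\dots,T\}$. Such a block sum has squared norm $|\mathcal I|$, and the lengths of all dyadic intervals add up to at most $qT$. Apply the Cauchy–Schwarz inequality to each $H_k$, and then (11) to each block. This yields

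$$\|V\|_U^2\le8q^2T.$$

Here $q=O(\log n)$, because $T\le m$.

Now let $H=H_{T+1}$, $\lambda=(1+\rho\|V\|_U)^{1/2}$, and

$$R=\frac12(UH+HU)+\frac{\Xi_{T+1}}{2\lambda}=\frac{(\lambda E+H)U(\lambda E+H)}{2\lambda}-\frac\lambda2U-\frac1{2\lambda}\sum_kG_kUG_k.$$

By (9), $R\succeq-2\lambda\bar W$. Orthonormality gives $\mathbf{Tr}\,\Xi_{T+1}=0$, so $\mathbf{Tr}\,R\le\sqrt{6mT}\le3m$. Thus $R$ represents $H+V/(2\lambda)$ with size $3\lambda$. By (a), the matrix $-V/(2\lambda)$ has a representative of size $O(\rho\|V\|_U/\lambda)=O(\lambda)$. The sum of the two is the required representative. □

## 3 A New Primal Dual Method for SDO and Its Complexity

We first state the algorithm. We then compute its search directions, estimate the proximity after recentering, and count the operations.

### 3.1 The algorithm

The threshold $\tau=O(\log n)$ will be fixed in Section 3.4, where we also construct the input from an arbitrary strictly feasible pair.

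> **Large Update Primal-Dual Algorithm for SDO**
>
> **Input:** an accuracy $\varepsilon>0$; a fixed $\theta\in(0,1)$; a strictly feasible pair $(X,S)$ and $\mu>0$ with $\delta(X,S,\mu)\le\tau$.
>
> **while** $\tau m\mu>\varepsilon$ **do**
>
> 1. $\mu:=(1-\theta)\mu$;
> 2. recenter $(X,S)$, with $\Lambda=2\tau/(1-\theta)$.

The recentering procedure receives positive definite matrices $X$ and $S\in\mathcal F$ with $\delta(X,S,\mu)\le\Lambda$, where $\Lambda\ge2$. We divide $X$ by $\mu$ and scale $S$ to $E$. Then

$$\mu=1,\qquad E\in\mathcal F,\qquad \bar W(E)\preceq\Lambda X,\qquad \mathbf{Tr}\,X\le\Lambda m. \tag{12}$$

We compute $U$ at $E$ and factorize $M(U)$. All back-solves of this recentering use that one matrix. Put $L=\log(n\Lambda)$ and

$$r=\lceil\log_2(4pn\Lambda^3)\rceil,\qquad \nu_j=(1+9\log\Lambda+j)m,\qquad \nu=\nu_r,\qquad d_0=2\nu+(r+1)\Lambda m,$$

$$\bar x=n\Lambda^2\Big(\Lambda+\frac{2\nu}m\Big),\qquad \kappa=\frac1{2+\log(1+\bar x)},\qquad \alpha=\frac\kappa{2p},\qquad \psi(x)=\frac x{1+\kappa x}.$$

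The numbers $r$, $\nu/m$ and $1/\kappa$ are $O(L)$, and $1/\alpha=O(L^2)$.

The procedure starts from $P_0=E/\Lambda$ and has stages $j=1,\dots,r$. Stage $j$ sets $S_c=E$ and performs $\lceil\alpha^{-1}\log(2d_0/m)\rceil=O(L^3)$ *inner iterations*, each consisting of three steps.

1. Put $P=P_{j-1}+2^{-j}S_c$. Compute $\hat W$ at $P$ by Lemma 2.3, with $\zeta=\kappa2^{-r}/(6n)$.
2. With $\Theta(S)=2^{-j}P^{-1/2}(S-S_c)P^{-1/2}$, find $S'\in\mathcal F$ that maximizes
$$q(S)=2^j\langle\hat W,\psi(\Theta(S))\rangle-(j+1)\langle X,S-S_c\rangle \tag{13}$$
over $\mathcal F$ up to an error of $m/6$.
3. Take the damped step $S_c:=S_c+\alpha(S'-S_c)$.

The last $S_c$ is denoted by $S^{(j)}$, and $P_j=P_{j-1}+2^{-j}S^{(j)}$. The new dual iterate is

$$S_+=P_r/\sigma,\qquad \sigma=1+\Lambda^{-1}-2^{-r}\in[1,2].$$

It is a convex combination of $E$ and the $S^{(j)}$ with positive weight on $E$, so it is strictly feasible. The new primal iterate is given by (22) below.

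### 3.2 Computation of the search direction

Assume (12). We will see that maximizing (13) amounts to minimizing a function

$$g(S)=\langle Z,S\rangle-f(S),\qquad f(S)=\langle B,D^{-1}-(D+S)^{-1}\rangle,$$

where $Z$ is symmetric, $B\succeq0$ and $D\succeq E/\Lambda$. On its domain $D+S\succ0$ the function $f$ is concave and nondecreasing, and $f(0)=0$. We assume that a number $\Gamma\ge m$ is known with

$$\mathbf{Tr}\,Z\le\Gamma,\qquad g(S)\ge\langle X,S\rangle-\Gamma\quad(S\in\mathcal F). \tag{14}$$

Let $\xi=c_1m/(\Lambda\Gamma)$, where $c_1\le\frac14$ is a small absolute constant. Put

$$\beta=\frac1\xi\log\frac{6n}\xi,\qquad \eta=\frac1{3\beta},\qquad \pi(S)=\frac{\xi\Gamma}n\mathbf{Tr}\,e^{-\beta S}.$$

The penalty $\pi$ will replace the constraint $S\succeq0$.

**Lemma 3.1** *Let $S\in E+\mathcal L$, $0\preceq Q\preceq\xi E$ and $D+S+Q\succ0$. Put $\tilde g=\langle Z,S\rangle-f(S+Q)$, and suppose that $\tilde g+\pi(S+Q)\le2\Gamma$. Then $\tilde g\ge-2\Gamma$ and $D+S+Q\succeq\frac2\beta E$. Moreover, one can compute $s\le2\xi$ such that $S'=(S+sE)/(1+s)$ lies in $\mathcal F$ and*

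$$g(S')\le\tilde g+4\xi\Gamma,\qquad \langle X,S'\rangle\le4\Gamma.$$

**Proof:** Let $t=\max\{0,-\lambda_{\min}(S+Q)\}$ and $s=t+\xi$. Then $S+sE\succeq S+Q+tE\succeq0$, so $S'\in\mathcal F$. Monotonicity, concavity and $f(0)=0$ give $(1+s)f(S')\ge f(S+Q)$. Hence $(1+s)g(S')\le\tilde g+s\Gamma$. Since $g(S')\ge-\Gamma$, we get

$$\tilde g\ge-(1+2s)\Gamma,\qquad g(S')\le\tilde g+2s\Gamma.$$

In particular $\pi(S+Q)\le(4+2t)\Gamma$. If $t\ge\xi$, then $\pi(S+Q)\ge6e^{\beta(t-\xi)}\Gamma>(4+2t)\Gamma$, a contradiction. So $t<\xi$ and $s<2\xi$. The claims now follow from $\Lambda^{-1}-\xi\ge3\xi\ge2/\beta$ and (14). □

We build an orthonormal sequence $G_1,G_2,\dots$ in $\mathcal L$. Put

$$Q_k=\beta\eta^2\sum_{i<k}G_i^2,\qquad \Psi_k(S)=\langle Z,S\rangle-f(S+Q_k)+\pi(S+Q_k).$$

By (9), $Q_k\preceq\xi E$ however many steps we take. With $J_k$ from (10), let

$$\mathcal Y_k=\operatorname{span}\{G_1,\dots,G_{k-1},J_1,\dots,J_k\}.$$

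Step $k$ starts from $S_{k-1}-\eta G_{k-1}$, or from $E$ if $k=1$. It applies the gradient method to $\Psi_k$ on $E+\mathcal Y_k$, in the inner product $(\cdot,\cdot)_U$. It stops at a point $S_k$ where the restricted gradient $\Delta_k\in\mathcal Y_k$ satisfies

$$\|\Delta_k\|_U\,(1+\|S_k-E\|_U)\le\xi^2. \tag{15}$$

This uses only a stored orthonormal basis of $\mathcal Y_k$. Let $F_k=\nabla\Psi_k(S_k)$ be the full matrix gradient. We define $G_k$ by

$$\mathcal PF_k=\Delta_k+\gamma_kG_k,\qquad \gamma_k\ge0,\qquad \|G_k\|_U=1.$$

Then $G_k$ is orthogonal to $\mathcal Y_k$. The process ends when $\gamma_k=0$, or after $T=\lceil\beta^2\Gamma N/(m\xi^2)\rceil$ steps. A step takes three back-solves, for $V_k$, $J_k$ and $\mathcal PF_k$.

**Theorem 3.2** *Assume (12) and (14). With $3T+O(\log n)$ back-solves one finds $S'\in\mathcal F$ with $g(S')\le\min_{\mathcal F}g+m/6$. If $B=0$, one also finds $X'\succeq0$ and $\omega\in[0,1]$ with*

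$$X'-Z-\omega X\in\mathcal L^\perp,\qquad \langle X',S'\rangle\le m.$$

**Proof:** We have $\Psi_1(E)\le2\Gamma$ and $\beta\eta\|G_k\|_2\le\sqrt2/3<\frac12$. By induction, Lemma 3.1 and Lemma 2.4 with $\Delta=-\eta G_k$ give

$$-2\Gamma\le\Psi_{k+1}(S_k-\eta G_k)\le\Psi_k(S_k)-\eta\gamma_k\le2\Gamma.$$

Hence $\sum_k\gamma_k\le12\beta\Gamma$.

If all $\gamma_k$ are positive, let $\bar\gamma=(\sum_k\gamma_k^{-1})^{-1}$ and $w_k=\bar\gamma/\gamma_k$. The Cauchy–Schwarz inequality gives $\bar\gamma\le12\beta\Gamma/T^2$. If some $\gamma_k$ vanishes, give that step weight one and put $\bar\gamma=0$. In both cases the convex combination $\bar F=\sum_kw_kF_k$ satisfies

$$\mathcal P\bar F=\bar\gamma\sum_kG_k+\sum_kw_k\Delta_k.$$

Since $J_k\in\mathcal Y_k$, Proposition 2.5 applies. It gives a representative $R$ of $\mathcal P\bar F$ of size

$$c=O\left(\beta\Gamma\left(T^{-2}+\rho^{1/2}T^{-7/4}\log^{1/2}n\right)+\xi^2\right)=O(\xi^2).$$

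Here we used $N^2\ge m$, which follows from $m\le n^2$, and $N^{7/4}=m\rho^{1/2}$. Put $\omega=\Lambda c=O(\xi)$. By (12), $R+\omega X\succeq0$.

Let $X_k=-\nabla\pi(S_k+Q_k)\succeq0$. Since $xe^{-x}\le1$, we have $\langle X_k,S_k\rangle\le\langle X_k,S_k+Q_k\rangle\le\xi\Gamma$. By (15), $|\langle F_k,S_k-E\rangle|\le\xi\Gamma$. Write $\tilde g_k=\langle Z,S_k\rangle-f(S_k+Q_k)$. For $S\in\mathcal F$, monotonicity and concavity of $f$ give

$$\begin{aligned}
g(S)&\ge\langle Z,S\rangle-f(S+Q_k)\ge\tilde g_k+\langle F_k+X_k,S-S_k\rangle\\
&\ge\tilde g_k+\langle F_k,S-E\rangle+\langle X_k,S\rangle-2\xi\Gamma.
\end{aligned}$$

Let $S'$ be the point that Lemma 3.1 provides for the smallest $\tilde g_k$, and put

$$X'=\sum_kw_kX_k+R+\omega X\succeq0.$$

Average the above inequalities with the weights $w_k$. Since $\langle\bar F,S-E\rangle=\langle R,S-E\rangle$ and $\mathbf{Tr}\,R\le cm$, we obtain

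$$g(S)\ge g(S')+\langle X',S\rangle-\omega\langle X,S\rangle-O(\xi\Gamma)\qquad(S\in\mathcal F). \tag{16}$$

By (14) and $g(E)\le\Gamma$, a minimizer $S$ of $g$ on $\mathcal F$ exists and satisfies $\langle X,S\rangle\le2\Gamma$. Inserting it in (16) gives $g(S')\le\min_{\mathcal F}g+O(\xi\Gamma)$. Inserting $S=S'$ gives $\langle X',S'\rangle=O(\xi\Gamma)$. For small enough $c_1$, both errors are at most $m/6$ and $\omega\le1$.

Finally, if $B=0$, then $F_k=Z-X_k$. Hence $X'-Z-\omega X=R-\bar F\in\mathcal L^\perp$. □

The gradient method used here takes polynomially many steps. By Lemma 3.1 and $X\succeq\frac m{n\Lambda}E$, the level set $\{\Psi_k\le2\Gamma\}$ in $E+\mathcal Y_k$ is compact, with diameter polynomial in $n,\Lambda,\Gamma$. On this set $\pi\le4\Gamma$, so the Hessian is bounded by $O(\beta^2\Gamma+\beta^3\,\mathbf{Tr}B)$. Thus (15) is reached after a number of steps polynomial in $n,\Lambda,\Gamma$ and $\mathbf{Tr}B$.

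### 3.3 Estimate of the proximity after recentering

We continue to assume (12). Let $S_*$ minimize $\langle X,\cdot\rangle$ on $\mathcal F$, and put $\ell(S)=\langle X,S-S_*\rangle$. The matrix $S_*$ is used only in the analysis. By (1) and (12), every $S\in\mathcal F$ satisfies

$$0\le\ell(S)\le\langle X,S\rangle\le\ell(S)+\Lambda m,\qquad \mathbf{Tr}\,S\le n\Lambda\Big(\Lambda+\frac{\ell(S)}m\Big). \tag{17}$$

Define

$$\begin{aligned}
\chi_j(S)&=2^j\left[\phi(P_j+2^{-j}S)-\phi(P_j)\right]-(j+1)\ell(S),\\
u_j(S)&=2^j\left[\phi(P_{j-1}+2^{-j}S)-\phi(P_{j-1})\right]-(j+1)\ell(S).
\end{aligned}$$

Stage $j$ approximately maximizes $u_j$. This carries a bound on the difference quotients of $\phi$ from one step length to half that length. After $r$ stages it becomes a bound on the weight matrix.

**Lemma 3.3** *Suppose that $\chi_{j-1}\le\nu_{j-1}$ on $\mathcal F$. Then each problem (13) of stage $j$ is covered by Theorem 3.2 with $\Gamma=O(\Lambda L^3m)$. Furthermore $\ell(S^{(j)})\le2\nu+m$, and $\chi_j\le\nu_j$ on $\mathcal F$.*

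**Proof:** Since $\phi$ is nondecreasing, $u_j(S_*)\ge0$ and

$$u_j(S)\le2\chi_{j-1}\Big(\frac{S+S_*}2\Big)-\ell(S)\le2\nu-\ell(S)\qquad(S\in\mathcal F). \tag{18}$$

So $u_j$ has a maximizer $S^\sharp$ on $\mathcal F$, with $\ell(S^\sharp)\le2\nu$. Let $d=u_j(S^\sharp)-u_j(S_c)$. Initially $d\le d_0$, because $u_j(E)\ge-(j+1)\Lambda m$. Consider an inner iteration with $d\le d_0$. Then $u_j(S_c)\ge-d_0$, and $\ell(S_c)\le2\nu+d_0$ by (18).

Let $q_0$ be the function (13) with $\bar W(P)$ in place of $\hat W$. For $S\succeq0$ we have $\Theta(S)\succ-E$, and $|\psi|\le1/\kappa$ on $[-1,\infty)$. By the choice of $\zeta$, it follows that $|q-q_0|\le m/6$ on $\mathcal F$.

Bernoulli's inequality gives $(1+\alpha x)^{2p}\ge1+\kappa x$ for $x\ge-1$. Hence $\frac1{2p}\left(1-(1+\alpha x)^{-2p}\right)\ge\alpha\psi(x)$, and the lower bound in (6) yields

$$u_j(S_c+\alpha(S-S_c))-u_j(S_c)\ge\alpha q_0(S)\qquad(S\in\mathcal F). \tag{19}$$

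Next, $\log(1+x)\le\psi(x)$ for $-1<x\le\bar x$. For $x\le0$ this follows from $\log(1+x)\le2x/(2+x)$ and $\kappa\le\frac12$. For $x>0$ put $t=\log(1+x)$. Then $x\ge t+t^2/2$, so $\frac1t-\frac1x\ge\frac1{2+t}\ge\kappa$, which is the claim. By (17) and $P\succeq E/\Lambda$ we have $\Theta(S^\sharp)\preceq\bar xE$. So the upper bound in (6) gives

$$q_0(S^\sharp)\ge d. \tag{20}$$

We now check the hypotheses of Theorem 3.2. The function $g(S)=q(0)-q(S)$ has the required form, with

$$Z=(j+1)X,\qquad B=\frac{4^j}{\kappa^2}P^{1/2}\hat WP^{1/2},\qquad D=\frac{2^j}\kappa P-S_c\succeq P_{j-1}\succeq\frac E\Lambda.$$

By (18) and (19), $q_0(S)\le(2\nu+d_0)/\alpha-\ell(S)$ on $\mathcal F$. We also have $\psi(x)\ge2x$ on $[-1,0]$, and $\hat W\preceq2\bar W(P)$. The supergradient inequality therefore gives

$$-q(0)\le4\langle W(P),S_c\rangle\le4\cdot2^j\left[\phi(P)-\phi(P_{j-1})\right]=4\left[u_j(S_c)+(j+1)\ell(S_c)\right]=O(\Lambda L^2m).$$

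Together with (17), these estimates prove (14) with $\Gamma=O(\Lambda L^3m)$.

By (20), the point $S'$ returned by Theorem 3.2 satisfies $q_0(S')\ge d-m/2$. By (19), the new value $d_+$ satisfies

$$d_+-\frac m2\le(1-\alpha)\Big(d-\frac m2\Big).$$

So $d\le d_0$ throughout the stage, and $d\le m$ at its end. In particular $u_j(S^{(j)})\ge-m$, and (18) gives the bound on $\ell(S^{(j)})$.

Finally, let $S\in\mathcal F$, $\bar S=\frac12(S+S^{(j)})$ and $v=\chi_{j-1}(\bar S)-\ell(\bar S)$. Since $P_j+2^{-j}S=P_{j-1}+2^{1-j}\bar S$, we have

$$\chi_j(S)=2v-u_j(S^{(j)}).$$

By hypothesis $v\le\nu_{j-1}$. A difference quotient of a concave function does not decrease when the step is halved, so also $v\le u_j(\bar S)\le u_j(S^{(j)})+m$. Adding the two bounds gives $\chi_j(S)\le\nu_{j-1}+m=\nu_j$. □

**Theorem 3.4** *There is an absolute constant $c_0$ with the following property. Let $X\succ0$, let $S\in\mathcal F$ be positive definite, and let $\delta(X,S,\mu)\le\Lambda$ with $\Lambda\ge2$. Then recentering yields positive definite matrices $X_+\in X+\mathcal L^\perp$ and $S_+\in\mathcal F$ with*

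$$\delta(X_+,S_+,\mu)\le c_0L,\qquad L=\log(n\Lambda).$$

*It uses $O(L^4)$ inner iterations, $O(L^6)$ factorizations and $N(\Lambda L)^{O(1)}$ back-solves. The remaining work is polynomial in $n$ and $\Lambda$.*

**Proof:** Assume (12). By (6), the inequality $\log x\le3\log\Lambda+x/\Lambda^3-1$, and (17),

$$\phi(P_0+S)-\phi(P_0)\le\langle\bar W(E),\log(E+\Lambda S)\rangle\le9m\log\Lambda+\frac{\langle X,S\rangle}\Lambda\le\nu_0+\ell(S)$$

for all $S\in\mathcal F$. So $\chi_0\le\nu_0$. By Lemma 3.3 and induction, $\chi_r\le\nu$ on $\mathcal F$, and $\ell(S_+)\le2\nu+2m$.

Let $S\in\mathcal F$ with $\ell(S)\le m$. By (17) and the choice of $r$, the eigenvalues of $2^{-r}P_r^{-1/2}SP_r^{-1/2}$ lie in $[0,\frac1{2p}]$. On this interval $\frac1{2p}\left(1-(1+x)^{-2p}\right)\ge x/2$. So (6) and $\chi_r(S)\le\nu$ give

$$\langle W(P_r),S\rangle\le2(\nu+(r+1)m).$$

If $\ell(S)>m$, apply this to $tS+(1-t)S_*$ with $t=m/\ell(S)$. The same bound follows with an extra factor $\ell(S)/m$.

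Use Lemma 2.3 to compute $W'$ with $W(S_+)\preceq W'\preceq2W(S_+)\preceq4W(P_r)$. With $a=8(\nu/m+r+1)=O(L)$ we conclude that

$$\langle W',S\rangle\le a\,(m+\ell(S))\qquad(S\in\mathcal F). \tag{21}$$

Now take $B=0$, $D=E$ and $Z=(a+1)X-W'$. By (17) and (21), condition (14) holds with $\Gamma=(a+1)\Lambda m$. Let $S'$, $X'$ and $\omega$ come from Theorem 3.2, and put

$$X_+=\frac{X'+W'}{a+1+\omega}. \tag{22}$$

Then $X_+-X\in\mathcal L^\perp$ and $W(S_+)\preceq(a+2)X_+$. By (21), $\langle X_+,S'\rangle\le m+\ell(S')$. Hence

$$\langle X_+,S_+\rangle=\langle X_+,S'\rangle+\ell(S_+)-\ell(S')\le2\nu+3m.$$

This proves $\delta(X_+,S_+,1)\le a+2$.

There are $O(L)$ stages of $O(L^3)$ inner iterations. Each inner iteration needs $O(L^2)$ factorizations by Lemma 2.3, and $N(\Lambda L)^{O(1)}$ back-solves by Theorem 3.2. By (17) and the bound on $\ell(S_c)$, we always have $\mathbf{Tr}B\le(n\Lambda)^{O(1)}$. So the remaining work is polynomial. □

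### 3.4 Complexity of the algorithm

Fix $\theta\in(0,1)$. From now on constants may depend on $\theta$. Choose $\tau\ge7$ with $\tau=O(\log n)$ such that

$$c_0\log(n\Lambda)\le\tau,\qquad \Lambda=\frac{2\tau}{1-\theta}.$$

By Theorem 3.4, recentering then brings the proximity from at most $\Lambda$ down to at most $\tau$. For a strictly feasible pair $(X^0,S^0)$ we write $g_0=\langle X^0,S^0\rangle$ and $\lambda_0=\lambda_{\min}(X^0S^0)$.

**Lemma 3.5** *A strictly feasible pair $(X,S)$ with $\delta(X,S,g_0/m)\le\tau$ can be found with $O(\log(g_0/\lambda_0))$ recenterings.*

**Proof:** Divide $X^0$ by $g_0/m$, so that $g_0=m$ and $\mu=1$. Compute $W^0$ with $W(S^0)\preceq W^0\preceq2W(S^0)$, and let $Z_j=X^0+2^{-j}W^0$. For $j=0,1,\dots$ we construct pairs $(X,S)$ with $X-Z_j\in\mathcal L^\perp$, $S\in\mathcal F$ and $\delta(X,S,1)\le\tau$.

For $j=0$ take $(Z_0,S^0)$, whose proximity is at most $7$. The pair with index $j$ satisfies

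$$\langle X^0,S\rangle\le\langle Z_j,S\rangle=\langle Z_j,S^0\rangle+\langle X,S-S^0\rangle\le(7+\tau)m.$$

So $\tilde X=\frac12(X+X^0)$ satisfies $\delta(\tilde X,S,1)\le2\tau$, and $\tilde X-Z_{j+1}\in\mathcal L^\perp$. Recentering gives the next pair.

We have $W^0\preceq6m(S^0)^{-1}$ and $X^0\succeq\lambda_0(S^0)^{-1}$. Hence $2^{-j}W^0\preceq X^0$ once $2^j\ge6g_0/\lambda_0$. At that point we use $\tilde X=\frac12(X+X^0-2^{-j}W^0)$ instead. Again $\delta(\tilde X,S,1)\le2\tau$, and now $\tilde X-X^0\in\mathcal L^\perp$. One more recentering completes the construction. □

**Theorem 3.6** *Let the $A_i$ be linearly independent, let $(X^0,S^0)$ be strictly feasible, and let $\theta\in(0,1)$ be fixed. Put $\mathcal K=\log\left(g_0/\min\{\lambda_0,\varepsilon\}\right)$. The algorithm, started by Lemma 3.5, returns a strictly feasible pair with $\langle X,S\rangle\le\varepsilon$. It needs at most*

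$$O\left(\mathcal K\log^6n\right)\ \text{factorizations}\qquad\text{and}\qquad \tilde O\left(\mathcal K\,m^{3/7}\min\{m,n\}^{1/7}\right)\ \text{back-solves}.$$

*The remaining work is $O(\mathcal K\,n^{O(1)})$ and does not involve the $A_i$.*

**Proof:** By (2), an update of $\mu$ raises the proximity to at most $\tau/(1-\theta)\le\Lambda$. Recentering restores $\delta\le\tau$ and preserves strict feasibility. At termination, $\langle X,S\rangle\le\tau m\mu\le\varepsilon$.

The number of updates is at most $\max\{0,\lceil\theta^{-1}\log(\tau g_0/\varepsilon)\rceil\}$. Since $g_0/\lambda_0\ge n$, this number and the number in Lemma 3.5 are both $O(\mathcal K)$. Multiply by the bounds of Theorem 3.4, in which $\Lambda$ and $L$ are $O(\log n)$. □

The large update method of [14] starts from a pair whose proximity, in the measure used there, is $O(\sqrt n)$. With $\mu^0=1$, such a pair has $g_0=O(n)$ and $1/\lambda_0=O(n)$. For $\varepsilon\le1$ this gives $\mathcal K=O(\log\frac n\varepsilon)$, and we obtain the bounds stated in the introduction.

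## 4 Concluding Remarks

We have shown that a large update for SDO can be carried out with $O(\log^6n)$ factorizations and $\tilde O(m^{3/7}\min\{m,n\}^{1/7})$ back-solves. Three questions remain open.

The first is whether $\tilde O(\sqrt m)$ back-solves suffice. For $m\le n$ this would match the number of Newton steps in [16]. The only polynomial loss in our proof is the factor $\rho^{1/2}T^{1/4}$ in Proposition 2.5(b), which arises because the second order residual $V$ is estimated by its norm. One would like to treat $V$ in the same way as $\sum_kG_k$. We could not do so, because the increments of $V$ need not be mutually orthogonal.

The second concerns the arithmetic cost. The powers of $\log n$ in our bounds are large, and we have not optimized the subspace minimizations of Section 3.2. It would be interesting to know whether sampling techniques such as those of [10, 17] can turn the present bounds into a faster running time.

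The third is whether the weights can be simplified. Much of the factorization count comes from computing $\hat W$ to high accuracy at every inner iteration. A variant that tolerates rough weights would be a first step towards an implementation.
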